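\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pa}{\mathrm{par}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\title{On retention probabilities in confidence sets of causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence set of Gaussian causal models consists of the directed acyclic graphs that survive a likelihood-ratio test against the saturated model. The main result of \citet{EB2026} relates the chance that an erroneous graph survives to the order of contact between its model and the true one. We give a short proof based on least squares and the weak law of large numbers. Whatever the true covariance matrix, the test statistic has an exact expression in normal and chi-squared variables, so that neither local asymptotic normality nor contiguity is needed. The sufficiency and Markov equivalence statements are recovered in full. The converse is false as printed. We give counterexamples, and obtain the correct necessary and sufficient conditions from the same calculation.

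\bigskip

\noindent\emph{Some key words:} confidence sets of models; directed acyclic graph; local geometry; Markov equivalence; multiple correlation; non-central chi-squared distribution.
\end{abstract}

\section{Introduction}\label{secIntro}

Observational data are often consistent with several causal accounts. One response is to test each account and report all those that are not rejected. To interpret such a report, one needs to know which false accounts it is likely to contain. The question is most delicate when effects are weak, because the true distribution is then near a point where several models meet.

\citet{EB2026}, henceforth EB, address this question for Gaussian directed acyclic graphs tested at level $\alpha$. They let the true covariance matrix approach a point common to the true model and a postulated one as the sample size $n$ grows. Its distance from that point is the signal strength. Closeness of the two models is measured by $c$-equivalence, which means that they are $o(\varepsilon^c)$ apart within a ball of radius $\varepsilon$ about the common point. The main result of EB, their Proposition 5.1, makes four assertions.
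\begin{enumerate}
\item[(a)] A model Markov equivalent to the true one is retained with limiting probability $1-\alpha$, at any signal strength.
\item[(b)] So is a $c$-equivalent model, if the signal strength is $O(n^{-1/(2c)})$.
\item[(c)] The condition in (b) is necessary, and when it fails the retention probability tends to zero.
\item[(d)] Markov equivalent models are retained or rejected together.
\end{enumerate}

We prove (a), (b) and (d) with no added hypothesis. Assertion (c) cannot be proved, since it is false already for three variables. In its place we prove necessary and sufficient conditions for the retention probability to tend to $1-\alpha$, and for it to tend to zero.

The idea is to compute before taking limits. Fitting a Gaussian directed acyclic graph amounts to regressing each variable on its parents. These regressions are normal linear models even when the graph is wrong, so their sums of squares have known distributions at every sample size. The only limit to be taken concerns chi-squared variables with about $n$ degrees of freedom, divided by $n$.

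\section{Related literature and contributions}\label{secLiterature}

The case for reporting a set of models was made in sparse regression by \citet{CB2017}. In causal problems, \citet{WKD2026} construct confidence sets of orderings, and \citet{Kang2026} construct confidence regions for the Markov equivalence class. The set studied here is that of EB.

Their proof introduces local parameter spaces, supposes that these converge, and applies the general limit theorem for likelihood ratios in \citet[Theorem 16.7]{vdV2000}. That theorem concerns $n^{-1/2}$-neighbourhoods of a fixed point, which the true parameter may leave when $c>1$. The rate in (b) is due to \citet[Theorem 2.10 and Corollary 2.11]{Evans2020}, who deals with this slower drift through a strengthened form of differentiability in quadratic mean. We keep his observation that, under the hypotheses of (b), the truth is within $o(n^{-1/2})$ of the postulated model. All the asymptotic likelihood theory is removed, including Wilks's theorem.

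The ingredients that replace it are classical. The reduction to separate regressions is in \citet{Wermuth1980}. The distribution of a single term is essentially that of the multiple correlation coefficient \citep[\S5.2]{Muirhead1982}, found by \citet{Fisher1928}, and conditioning on one variable after another is the device of \citet{Bartlett1933}. The form of the answer is also familiar. Non-central chi-squared approximations to likelihood-ratio statistics go back to \citet{Wald1943}, and \citet{SSB1985} use $n$ times the minimised discrepancy as the non-centrality in covariance structure models.

The closest recent work is that of \citet{Zhao2026}, on confidence intervals for causal effects in the presence of a weak edge. It uses the exact normality of misspecified regressions and the decomposition \eqref{eqK} below, and obtains a local normal limit for the associated statistics by linearisation. Our contribution is to show that the exact distribution makes linearisation unnecessary. This gives a direct proof of the result of EB, together with its correct converse. The whole proof consists of the least-squares identity \eqref{eqK}, two short lemmas in Appendix \ref{secProofs}, and an application of Slutsky's theorem.

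\section{A first look in three variables}\label{secThree}

Let $X$, $Z$ and $\xi$ be independent standard normal variables and put $Y=\beta_1X+\beta_2Z+\xi$. The true graph is $X\to Y\leftarrow Z$. Suppose that $X\leftarrow Y\to Z$ is postulated, so that the hypothesis under test is $X\indep Z\mid Y$. Its failure is measured by
\[
\kappa=\frac{\var(Z\mid Y)}{\var(Z\mid X,Y)}-1
=\frac{\beta_1^2\beta_2^2}{1+\beta_1^2+\beta_2^2}.
\]
Proposition \ref{propMain} will show that the retention probability at $\alpha=0.05$ is
\[
\Phi(z-\sqrt\lambda)-\Phi(-z-\sqrt\lambda)+o(1),\qquad \lambda=n\log(1+\kappa),
\]
where $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(0.975)$.

At the identity matrix the two models are $c$-equivalent for every $c<2$ \citep[Example 2.4]{Evans2020}. Three choices of coefficients show how assertion (c) has to be changed.

First, take $\beta_1=\beta_2=n^{-1/3}$. The models are 1-equivalent and the signal strength is not $O(n^{-1/2})$. Nevertheless $\lambda\to0$, and the retention probability tends to $0.95$. The condition in (b) is therefore not necessary.

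Secondly, take $\beta_1=\beta_2=(\sqrt n-2)^{-1/2}$. Now $\lambda\to1$ and the limit is about $0.83$, which is neither of the values allowed by (b) and (c), whatever $c$ is used. Changing the covariance of $X$ and $Z$ from $0$ to $n^{-1/2}$ gives a point of the postulated model, so the example satisfies the contiguity assumption of EB. Such intermediate behaviour is also reported in the simulations in their Appendix C.

Thirdly, take $\beta_2=0$. Then $\lambda=0$ however slowly $\beta_1$ decays. A converse expressed through signal strength must therefore exclude some directions of approach.

\section{Construction of the confidence set by least squares}\label{secConstruction}

The data are $n\ge d$ independent copies of $(Y^1,\ldots,Y^d)^\T\sim N_d(0,\Sigma)$, with $d$ fixed and $\Sigma$ positive definite. Write $S_n$ for their matrix of mean squares and products.

Given a postulated graph, number the variables so that the parent set $\pa_i$ of variable $i$ lies in $\{1,\ldots,i-1\}$. In the parametrisation of \citet{CW1993}, the model $m$ is the set of covariance matrices $\Psi$ with $\Psi^{-1}=A^\T e^{-\Delta}A$. Here $\Delta=\mathrm{diag}(\Delta_1,\ldots,\Delta_d)$, and $A$ is unit lower triangular, its off-diagonal entry $A_{ij}$ being free if $j\in\pa_i$ and zero otherwise. The number of missing edges is $\nu=\sum_i\nu_i$, where $\nu_i=i-1-|\pa_i|$. We take $\nu\ge1$, since a complete graph leaves nothing to test.

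For arbitrary $\Sigma$, not necessarily in $m$, define
\[
\sigma_i^2=\var(Y^i\mid Y^j,\ j\in\pa_i),\qquad
\tau_i^2=\var(Y^i\mid Y^j,\ j<i),\qquad
\kappa_i=\sigma_i^2/\tau_i^2-1\ge0.
\]
Since $\det\Sigma=\prod_i\tau_i^2$ and $\det A=1$, twice the Kullback--Leibler divergence between the Gaussian distributions is
\begin{align*}
J(\Sigma,\Psi)&=\tr(\Psi^{-1}\Sigma)-\log\det(\Psi^{-1}\Sigma)-d\\
&=\sum_i\bigl\{e^{-\Delta_i}(A\Sigma A^\T)_{ii}+\Delta_i-1-\log\tau_i^2\bigr\}.
\end{align*}
Each summand has its own parameters. Least squares over the $i$th row of $A$ reduces $(A\Sigma A^\T)_{ii}$ to $\sigma_i^2$, after which the best choice of $\Delta_i$ is $\log\sigma_i^2$. Hence
\begin{equation}\label{eqK}
K(\Sigma):=\min_{\Psi\in m}J(\Sigma,\Psi)=\sum_i\log(1+\kappa_i).
\end{equation}
The minimiser $\pi(\Sigma)$ is built from regression coefficients and residual variances, so it is a smooth function of $\Sigma$. On $m$ it is the identity map.

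The likelihood-ratio statistic for $m$ against the saturated model is
\begin{equation}\label{eqLambda}
\Lambda=n\min_{\Psi\in m}J(S_n,\Psi)=nK(S_n).
\end{equation}
For $0<\alpha<1$, the confidence set $\mathcal M$ contains $m$ when $\Lambda\le q$, where $q$ is the $1-\alpha$ quantile of $\chi^2_\nu$.

\section{Retention probabilities and geometric equivalence}\label{secMain}

\subsection{Notation and definitions}

The norm of a symmetric matrix is the Euclidean norm of its half-vectorisation. For non-negative quantities, $x\lesssim y$ means $x=O(y)$, and $x\asymp y$ means that also $y=O(x)$. The true model is $m_0$ and the postulated one is $m_1$. The symbols $K$, $\pi$, $\nu$ and $q$ refer to $m_1$.

Two graphs are Markov equivalent, written $m_0\sim m_1$, when they imply the same conditional independences. A density factorises over a directed acyclic graph exactly when it satisfies these independences \citep[Theorem 3.27]{Lauritzen1996}. Markov equivalent graphs therefore define the same set of covariance matrices, and so have the same codimension $\nu$.

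\begin{definition}[\citealp{FFW2002,Evans2020}]\label{defC}
Let $\Sigma^*\in m_0\cap m_1$, and let $N_\varepsilon$ be the ball of radius $\varepsilon$ about $\Sigma^*$. Write $\eta(\varepsilon)$ for the Hausdorff distance between $m_0\cap N_\varepsilon$ and $m_1\cap N_\varepsilon$, that is, the supremum of the distances from a point of either set to the other set. For $c>0$, the models are \emph{$c$-equivalent} at $\Sigma^*$ if $\eta(\varepsilon)=o(\varepsilon^c)$ as $\varepsilon\downarrow0$, and \emph{$c$-near-equivalent} if $\eta(\varepsilon)=O(\varepsilon^c)$.
\end{definition}

Let $\chi^2_\nu(\lambda)$ denote the squared length of a $N_\nu(\mu,I)$ vector with $\|\mu\|^2=\lambda$, and put
\[
G(\lambda)=\pr\{\chi^2_\nu(\lambda)\le q\}.
\]
This function decreases continuously and strictly from $G(0)=1-\alpha$ to $G(\infty)=0$. To see this, take $\mu$ along the first axis, condition on the other coordinates, and note that $\Phi(t-x)-\Phi(-t-x)$ decreases strictly to zero in $x\ge0$ for each $t>0$.

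\subsection{Local geometry and the probability of retention}

Proposition \ref{propMain} contains assertions (a), (b) and (d) of \S\ref{secIntro}. Its part (iii) replaces (c).

\begin{proposition}\label{propMain}
Let the true covariance matrix be $\Sigma_n\in m_0$, where $\Sigma_n\to\Sigma^*\in m_0\cap m_1$. Put
\[
a_n=\|\Sigma_n-\Sigma^*\|,\qquad \delta_n=\dist(\Sigma_n,m_1),\qquad p_n=\pr(m_1\in\mathcal M).
\]
Then, as $n\to\infty$,
\begin{equation}\label{eqMain}
p_n=G\{nK(\Sigma_n)\}+o(1),\qquad K(\Sigma_n)\asymp\delta_n^2.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If $m_1\sim m_0$, then $p_n\to1-\alpha$, whatever the rate $a_n$.
\item[(ii)] If the models are $c$-equivalent at $\Sigma^*$ and $a_n=O(n^{-1/(2c)})$, or $c$-near-equivalent and $a_n=o(n^{-1/(2c)})$, then $p_n\to1-\alpha$.
\item[(iii)] For any pair of models, $p_n\to1-\alpha$ if and only if $\sqrt n\,\delta_n\to0$, and $p_n\to0$ if and only if $\sqrt n\,\delta_n\to\infty$.
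\end{enumerate}
At every sample size, $\mathcal M$ is a union of Markov equivalence classes.
\end{proposition}

\begin{remark}
EB also suppose that $m_1$ has a point of the form $\Sigma_n+h/\sqrt n$. We do not need this. Indeed, for bounded $h$ it keeps $\sqrt n\,\delta_n$ bounded, so that $p_n$ cannot tend to zero. Our proof of the first relation in \eqref{eqMain} uses no assumption on the sequence $\Sigma_n$, so its error term is uniform over all positive definite matrices.
\end{remark}

\begin{remark}
Proposition 5.2 of EB, proved there by an empirical-process argument, follows from the smoothness of $\pi$. As $\pi(\Sigma^*)=\Sigma^*$, the Kullback--Leibler projection satisfies $\pi(\Sigma_n)=\Sigma^*+O(a_n)$. Chebyshev's inequality gives $S_n-\Sigma_n=O_p(n^{-1/2})$, so the maximum likelihood estimator satisfies $\pi(S_n)=\Sigma^*+O_p(a_n+n^{-1/2})$.
\end{remark}

Part (iii) is a complete converse, stated in terms of $\delta_n$. For comparison with (c), the next result translates it into signal strength. Let $\theta\in\RR^k$ collect the free entries of $(A,\Delta)$ under $m_0$, measured from their values at $\Sigma^*$. We say that $\Sigma_n$ approaches $\Sigma^*$ in direction $u$ if its parameter satisfies $\theta_n\ne0$ and $\theta_n/\|\theta_n\|\to u$. If $m_0\subseteq m_1$, then $\delta_n=0$ and there is no threshold, so that case is set aside.

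\begin{proposition}\label{propThreshold}
Suppose that $m_0\not\subseteq m_1$ and $\Sigma^*\in m_0\cap m_1$. There is an integer $r\ge1$ such that, for almost every unit vector $u$ and every sequence in $m_0$ approaching $\Sigma^*$ in direction $u$:
\begin{enumerate}
\item[(i)] $p_n\to1-\alpha$ if and only if $a_n=o(n^{-1/(2r)})$;
\item[(ii)] $\liminf p_n>0$ if and only if $a_n=O(n^{-1/(2r)})$;
\item[(iii)] $p_n\to0$ if and only if $n^{1/(2r)}a_n\to\infty$.
\end{enumerate}
If the models are $c$-equivalent at $\Sigma^*$, then $c<r$. If the graphs have equally many edges, then $r$ is the largest $c$ for which the models are $c$-near-equivalent at $\Sigma^*$.
\end{proposition}

Because $c<r$, there are always signal strengths of larger order than $n^{-1/(2c)}$ at which retention is nominal. The first counterexample in \S\ref{secThree} is thus typical. After their proposition, EB restate the threshold in terms of near-equivalence, with $o$ in place of $O$. Part (i) proves that version for graphs with equally many edges, provided that $c$ is maximal and a null set of directions is excluded.

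\section{Mixtures of two causal models}\label{secMixtures}

EB go on to apply their proposition to mixtures in which a second mechanism has weight $O(n^{-1/2})$. Although our calculation uses exact normality, it remains available in this setting.

\begin{proposition}\label{propMix}
Let the observations be drawn independently from
\[
(1-w_n)N_d(0,\Sigma_n)+w_nN_d(0,\Sigma_n'),
\]
where $w_n=O(n^{-1/2})$ and both covariance matrices tend to $\Sigma^*$. The probability of any event differs by $o(1)$ from its value under sampling from $N_d(0,\Sigma_n)$, uniformly over events. Propositions \ref{propMain} and \ref{propThreshold} therefore hold with the first component in the role of the true distribution.
\end{proposition}

\section{Concluding discussion}

To first order, retention of a Gaussian causal model depends on the true distribution through the single number $nK(\Sigma)$, which can be computed from residual variances. The geometry of the models enters by controlling the size of this number. Since $c$-equivalence bounds it only from above, it yields a sufficient condition for nominal retention. Necessity requires the exact order of contact.

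The simplification rests on the recursive Gaussian structure. It does not replace the general theory of \citet{Evans2020} for other families, and it does not cover mixtures with fixed weights.

\appendix

\section{Proofs for Section \ref{secMain}}\label{secProofs}

\subsection{Preliminary lemmas}

An index $i$ with $\nu_i=0$ contributes nothing to \eqref{eqK} or \eqref{eqLambda}, and is omitted from the sums below. We write $e_1$ for the first coordinate vector in any dimension.

\begin{lemma}\label{lemExact}
For every positive definite $\Sigma$ and every $n\ge d$, almost surely
\[
\Lambda=\sum_i n\log\biggl\{1+\frac{\|U_i+(\kappa_iW_i)^{1/2}e_1\|^2}{V_i}\biggr\},
\]
where the vectors $U_i\sim N_{\nu_i}(0,I)$ are independent of one another and, marginally, $V_i\sim\chi^2_{n-i+1}$ and $W_i\sim\chi^2_{n-|\pa_i|}$.
\end{lemma}

\begin{proof}
Let $y_j\in\RR^n$ hold the observations on variable $j$. These vectors are almost surely linearly independent. Fix $i$, and let $P$ and $Q$ be the orthogonal projections onto the spans of $\{y_j:j\in\pa_i\}$ and $\{y_j:j<i\}$. Regression on all the earlier variables gives
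\[
y_i=\tau_i(\mu+\xi),
\]
where $\mu$ is a fixed linear combination of $y_1,\ldots,y_{i-1}$ and $\xi\sim N_n(0,I)$ is independent of them. Since $Q\mu=\mu$, the $i$th term of $K(S_n)$ is the logarithm of
\[
\frac{\|(I-P)y_i\|^2}{\|(I-Q)y_i\|^2}
=1+\frac{\|(Q-P)\xi+(I-P)\mu\|^2}{\|(I-Q)\xi\|^2}.
\]

Using only $y_1,\ldots,y_{i-1}$, choose by Gram--Schmidt an orthonormal basis for the $\nu_i$-dimensional range of $Q-P$, such that $(I-P)\mu$ is a non-negative multiple of the first basis vector. Let $U_i$ be the coordinate vector of $(Q-P)\xi$, and let $V_i=\|(I-Q)\xi\|^2$. Given $y_1,\ldots,y_{i-1}$, these have distributions $N_{\nu_i}(0,I)$ and $\chi^2_{n-i+1}$. In particular, $U_i$ is independent of $y_1,\ldots,y_{i-1}$, and hence of $(U_j)_{j<i}$.

It remains to find the length of $(I-P)\mu$. Given the parent vectors alone, $y_i/\tau_i$ has covariance matrix $(1+\kappa_i)I$, of which $\xi$ contributes $I$. So $\mu$ is conditionally normal with covariance matrix $\kappa_iI$ and mean in the range of $P$. Thus $\|(I-P)\mu\|^2=\kappa_iW_i$ with $W_i\sim\chi^2_{n-|\pa_i|}$. When $\kappa_i=0$ we may take $W_i=\|(I-P)\xi\|^2$.
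\end{proof}

\begin{lemma}\label{lemDistance}
As $\Sigma\to\Sigma^*\in m_1$, we have $K(\Sigma)\asymp\|\Sigma-\pi(\Sigma)\|^2\asymp\dist(\Sigma,m_1)^2$.
\end{lemma}

\begin{proof}
If $x_1,\ldots,x_d$ are the eigenvalues of $\Psi^{-1/2}(\Sigma-\Psi)\Psi^{-1/2}$, then
\[
J(\Sigma,\Psi)=\sum_j\{x_j-\log(1+x_j)\}\asymp\sum_jx_j^2\asymp\|\Sigma-\Psi\|^2
\]
as $\Sigma$ and $\Psi$ both tend to $\Sigma^*$. The set $m_1=\{K=0\}$ is closed in the positive definite cone, so for $\Sigma$ near $\Sigma^*$ it has a point $\Psi$ nearest to $\Sigma$. Both $\Psi$ and $\pi(\Sigma)$ tend to $\Sigma^*$, whence
\[
\|\Sigma-\Psi\|^2\le\|\Sigma-\pi(\Sigma)\|^2\lesssim K(\Sigma)\le J(\Sigma,\Psi)\lesssim\|\Sigma-\Psi\|^2.\qedhere
\]
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Proposition \ref{propMain}]
The second relation in \eqref{eqMain} is Lemma \ref{lemDistance}. For the first, it suffices by compactness to consider subsequences along which every $n\kappa_i$ has a limit $\lambda_i\in[0,\infty]$. Put $\lambda=\sum_i\lambda_i$. Since $n\log(1+t_n/n)\to t$ whenever $0\le t_n\to t\le\infty$, equation \eqref{eqK} gives $nK(\Sigma_n)\to\lambda$.

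In Lemma \ref{lemExact}, $V_i/n$ and $W_i/n$ tend to one in probability, and the joint distribution of the $U_i$ does not depend on $n$. If $\lambda<\infty$, Slutsky's theorem gives
\[
\Lambda=\sum_i\|U_i+\lambda_i^{1/2}e_1\|^2+o_p(1),
\]
and the sum is distributed exactly as $\chi^2_\nu(\lambda)$. If some $\lambda_i=\infty$, the $i$th term of $\Lambda$ tends to infinity in probability, while the others are non-negative. In both cases $p_n\to G(\lambda)$, which proves \eqref{eqMain}.

Part (iii) follows because $G$ decreases continuously and strictly from $1-\alpha$ to zero. In (i), $\delta_n=0$. In (ii), either $a_n=\delta_n=0$ or $\Sigma_n\in m_0\cap N_{2a_n}$, in which case $\delta_n\le\eta(2a_n)$. Under either hypothesis this gives $\delta_n=o(n^{-1/2})$. Finally, Markov equivalent graphs have the same $\Lambda$, by \eqref{eqLambda}, and the same $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propThreshold}]
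The parametrisation $\theta\mapsto\Sigma(\theta)$ of $m_0$ is analytic, and regression on the parents provides a smooth left inverse. Hence $m_0$ is an embedded $k$-dimensional manifold, the derivative $D$ of the parametrisation at zero is injective, and $\|\Sigma(\theta)-\Sigma^*\|\asymp\|\theta\|$ near zero.

By \eqref{eqK}, the function $K\{\Sigma(\theta)\}$ is analytic on $\RR^k$. It is non-negative and vanishes at zero, but not identically, since $m_0\not\subseteq m_1$. Its first non-zero Taylor term is therefore a non-negative homogeneous polynomial $H$ of even degree $2r\ge2$:
\[
K\{\Sigma(\theta)\}=H(\theta)+O(\|\theta\|^{2r+1}).
\]
Almost every unit vector $u$ has $H(u)>0$. For approach in such a direction, $K(\Sigma_n)\asymp a_n^{2r}$, and (i)--(iii) follow from \eqref{eqMain}. Also $a_n^r\asymp\delta_n\le\eta(2a_n)$. So $c$-equivalence forces $c<r$, and $c$-near-equivalence forces $c\le r$.

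It remains to show that $\eta(\varepsilon)=O(\varepsilon^r)$ when the graphs have equally many edges. For $r=1$ this holds because both models contain $\Sigma^*$. For $r\ge2$, put $\Psi(\theta)=\pi\{\Sigma(\theta)\}\in m_1$. Lemma \ref{lemDistance} gives $\Psi(\theta)-\Sigma(\theta)=O(\|\theta\|^r)$, so $\Psi$ also has derivative $D$ at zero. As $m_1$ too has dimension $k$, the inverse function theorem shows that $\Psi$ parametrises a neighbourhood of $\Sigma^*$ in $m_1$.

Uniformly over unit vectors $u$, the functions $\|\Sigma(su)-\Sigma^*\|$ and $\|\Psi(su)-\Sigma^*\|$ differ by $O(s^r)$. For small $s>0$ each has derivative $\|Du\|+O(s)$, which is bounded away from zero. They therefore reach any small value $\rho$ at arguments $s,s'=O(\rho)$ with $s-s'=O(\rho^r)$. Matching $\Sigma(su)$ with $\Psi(s'u)$ pairs off the points of the two models at distance $\rho$ from $\Sigma^*$, and paired points are $O(\rho^r)$ apart. Taking all $\rho\le\varepsilon$ gives $\eta(\varepsilon)=O(\varepsilon^r)$.
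\end{proof}

\section{Proof for Section \ref{secMixtures}}

\begin{proof}[Proof of Proposition \ref{propMix}]
We use the standard second-moment bound. Let $f$ and $g$ be the densities of the first and second components, and let $x_j$ be the eigenvalues of $\Sigma_n^{-1}\Sigma_n'-I$, which tend to zero. For large $n$, Gaussian integration gives
\[
v_n:=\int g^2/f-1=\prod_j(1-x_j^2)^{-1/2}-1\to0.
\]
Let $R_n$ be the likelihood ratio of the mixture to $f$ for the whole sample. Under $f$ it has mean one and variance $(1+w_n^2v_n)^n-1$, which tends to zero because $nw_n^2$ is bounded. The two probabilities of any event differ by at most $\mathbb E_f|R_n-1|$, and this tends to zero by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
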